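\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Monotonicity of entropy functionals of fGn]{A short proof of the monotonicity of entropy functionals of fractional Gaussian noise on each side of $H=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Malyarenko, Mishura, Ralchenko and Shklyar introduced two entropy functionals of fractional Gaussian noise. Their main theorem states that both increase in the Hurst index $H$ on $[0,\frac12]$ and decrease on $[\frac12,1)$. We give a short proof, which treats both intervals at once and consists of a telescoping sum and one summation by parts. By a separate argument we show that the entropy of $n\ge2$ consecutive observations behaves in the same way, as these authors conjectured.
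\end{abstract}

\subjclass[2020]{60G22, 60G15, 94A17}
\keywords{Fractional Gaussian noise, Hurst index, entropy functionals, summation by parts, Toeplitz determinant}

\maketitle

\section{Introduction}

Shannon's entropy of a Gaussian vector depends only on its dimension and on the determinant of its covariance matrix. For fractional Gaussian noise this matrix is governed by one parameter, the Hurst index $H$. The observations are independent for $H=\frac12$, so it is natural to expect that the entropy falls as $H$ moves away from $\frac12$ in either direction. For the entropy rate, the dependence on $H$ was examined by Feutrill and Roughan \cite{FR}.

Malyarenko, Mishura, Ralchenko and Shklyar \cite{MMRS} stated this expectation as a conjecture and verified it for two and three observations. To reach all dimensions, they replaced the determinant by two functionals of the autocovariances. Their main theorem \cite[Theorem~4.2]{MMRS} says that these functionals have the expected monotonicity. The difficulty lies in the range $H<\frac12$, where the autocovariances at lags $k\ge2$ are not monotone in $H$. The proof in \cite{MMRS}, the only one known to us, differentiates each functional in $H$, splits the resulting sums at the inflection point of $x^{2H}\log x$, and estimates the pieces with several auxiliary functions.

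We work instead with the \emph{partial sums} of the autocovariances. They telescope, and their monotonicity in $H$ can be read off. The theorem then follows by summation by parts, with no differentiation of the functionals and no splitting of sums. This use of summation by parts is classical: it underlies Karamata's inequality and the Tomi\'c--Weyl theorem on weak majorization, see \cite{MOA}. Karamata's inequality was applied to the R\'enyi entropy of the Poisson distribution in \cite{BMMR}.

Section~\ref{sec:2} contains the definitions and the entire proof of the theorem. Section~\ref{sec:3} is a supplement, not needed for that proof. There we establish the conjectured monotonicity in $H$ of the entropy itself, for any number $n\ge2$ of observations. Two lemmas used only in the supplement are placed in the Appendix. All references to \cite{MMRS} are to its arXiv version.

\section{Entropy functionals}\label{sec:2}

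\subsection{Fractional Gaussian noise and the two functionals}
Fractional Gaussian noise $\{G^H_k,\,k\ge1\}$ with index $H\in(0,1)$ is the centered stationary Gaussian sequence with autocovariances $\rho_0(H)=1$ and
\begin{equation}\label{eq:rho}
\rho_k(H)=\tfrac12\left((k+1)^{2H}-2k^{2H}+(k-1)^{2H}\right),\qquad k\ge1.
\end{equation}
As in \cite{MMRS}, we extend $\rho_k$ to $H\in[0,1]$ by continuity. Thus $0^{2H}=0$ also for $H=0$, so that $\rho_1(0)=-\frac12$ and $\rho_k(0)=0$ for $k\ge2$. For $0<H\le1$ and $k\ge1$, two integrations give the standard formula (cf.\ \cite[Eq.~(8)]{MRS})
\begin{equation}\label{eq:int}
\rho_k(H)=H(2H-1)\int_0^1\!\!\int_0^1(k-1+s+t)^{2H-2}\,ds\,dt.
\end{equation}

Put $a_k(H)=\abs{2\rho_k(H)}$ and
\[
F^1_H(N)=\sum_{k=1}^N a_k(H)^2,\qquad
F^2_H(N)=\sum_{k=1}^N (N-k+1)\,a_k(H).
\]
The entropy functionals of \cite{MMRS} are
\[
E^i_H(N)=-\phi(H)F^i_H(N),\quad i=1,2,
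\qquad\text{where}\quad \phi(H)=\frac{(H-1/2)^2}{1-H}.
\]
Their values at $H=1$ are understood as limits.

\subsection{Monotonicity of the functionals}

\begin{theorem}[{\cite[Theorem~4.2]{MMRS}}]\label{th:main}
Let $N\ge1$. As $H$ runs through $[0,\frac12]$, the functional $E^1_H(N)$ strictly increases from $-1/4$ to $0$, and $E^2_H(N)$ strictly increases from $-N/4$ to $0$. As $H$ runs through $[\frac12,1)$, both strictly decrease from $0$ to $-\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:int}, and by inspection for $H=0$, the numbers $\rho_1(H),\rho_2(H),\dots$ are all nonnegative or all nonpositive, and $a_1(H)\ge a_2(H)\ge\cdots$. Hence the partial sums telescope:
\begin{equation}\label{eq:S}
S_m(H):=\sum_{k=1}^m a_k(H)=\abs{(m+1)^{2H}-m^{2H}-1},\qquad m\ge1.
\end{equation}
The difference $(m+1)^{2H}-m^{2H}=m^{2H}\bigl((1+\frac1m)^{2H}-1\bigr)$ strictly increases in $H\ge0$ and equals $1$ at $H=\frac12$.

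Now let $0\le H<K\le\frac12$ or $\frac12\le K<H<1$. Then $S_m(H)>S_m(K)$ for all $m$. Since $F^2_H(N)=\sum_{m=1}^N S_m(H)$, we get $F^2_H(N)>F^2_K(N)$. Next, put $c_k=a_k(H)+a_k(K)$ for $k\le N$ and $c_{N+1}=0$. Summation by parts gives
\begin{align*}
F^1_H(N)-F^1_K(N)&=\sum_{k=1}^N c_k\bigl(a_k(H)-a_k(K)\bigr)\\
&=\sum_{m=1}^N (c_m-c_{m+1})\bigl(S_m(H)-S_m(K)\bigr)>0,
\end{align*}
because the weights $c_m-c_{m+1}$ are nonnegative and have sum $c_1\ge S_1(H)>0$. Also $\phi(H)>\phi(K)\ge0$, as $\phi'(H)=(H-\frac12)(\frac32-H)(1-H)^{-2}$. Therefore $E^i_H(N)<E^i_K(N)$ for $i=1,2$.

Finally, $\phi(0)=\frac14$, $F^1_0(N)=1$, $F^2_0(N)=N$ and $\phi(\frac12)=0$. As $H\uparrow1$, the factor $\phi(H)$ tends to $+\infty$, while $F^i_H(N)$ is positive and increasing.
\end{proof}

\begin{remark}
The expressions under the modulus in \eqref{eq:S} have a common sign, so their sum telescopes once more. This gives the closed form
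\[
E^2_H(N)=-\frac{(H-1/2)^2}{1-H}\,\abs{(N+1)^{2H}-(N+1)}.
\]
\end{remark}

\begin{remark}
The proof above also avoids a step of the original argument that needs repair. For $H<\frac12$, both functionals are handled in \cite{MMRS} by means of inequality (4.3) of that paper,
\[
N_0^{2H}\log N_0-(N_0-1)^{2H}\log(N_0-1)<2^{2H}\log2,
\qquad N_0=\Bigl\lfloor\exp\tfrac{4H-1}{2H(1-2H)}\Bigr\rfloor.
\]
For $H=\frac38$ we have $N_0=14$, and the left and right sides are approximately $1.54$ and $1.17$.
\end{remark}

\section{Entropy as a function of $H$}\label{sec:3}

Let $\Sigma_n(H)=\bigl(\rho_{|k-l|}(H)\bigr)_{k,l=1}^n$. The entropy of $n$ consecutive observations is
\[
\mathbf H(G^H_1,\dots,G^H_n)=\tfrac n2\log(2\pi e)+\tfrac12\log\det\Sigma_n(H).
\]
The next result is the monotonicity in $H$ asserted in Conjecture~(A) of \cite{MMRS}. For $n\ge4$ we know of no earlier proof. We use two classical facts.
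\begin{itemize}
\item \emph{P\'olya's criterion} \cite{Polya}. Let $f$ be an even continuous function on $\R$, convex on $[0,\infty)$, with $f(0)=1$ and $f(x)\to0$ as $x\to\infty$. Then $f$ is a characteristic function. In particular, $(f(k-l))_{k,l=1}^n$ is positive semidefinite.
\item \emph{Oppenheim's inequality} \cite{Opp}. If $A$ and $B$ are positive semidefinite $n\times n$ matrices, then their entrywise product satisfies $\det(A\circ B)\ge\det A\cdot\prod_k B_{kk}$.
\end{itemize}

\begin{theorem}\label{th:det}
Let $n\ge2$. Then $\det\Sigma_n(H)$ strictly increases on $[0,\frac12]$ and strictly decreases on $[\frac12,1]$. Consequently, $\mathbf H(G^H_1,\dots,G^H_n)$ strictly increases on $(0,\frac12]$ and strictly decreases on $[\frac12,1)$.
\end{theorem}

\begin{proof}
First, let $0<H<\frac12$. By \eqref{eq:S}, the absolute values of the off-diagonal entries in any row of $\Sigma_n(H)$ sum to at most $S_{n-1}(H)<1$. So $\Sigma_n(H)$ is positive definite. Define $D\colon\R^{\{0,\dots,n\}}\to\R^n$ by $(Dv)_k=v_k-v_{k-1}$, and put
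\begin{equation}\label{eq:VQ}
V=\bigl(\abs{i-j}^{2H}\bigr)_{i,j=0}^n,\qquad Q=D^\top\Sigma_n(H)^{-1}D.
\end{equation}
Formula \eqref{eq:rho} says that $\Sigma_n(H)=-\frac12DVD^\top$. By Lemma~\ref{l:sign}, $Q_{ij}\le0$ for $i\ne j$. Hence
\[
\frac{d}{dH}\log\det\Sigma_n(H)
=-\frac12\tr\Bigl(Q\,\frac{dV}{dH}\Bigr)
=-\sum_{i\ne j}Q_{ij}\abs{i-j}^{2H}\log\abs{i-j}\ge0.
\]

Second, let $\frac12<K<H<1$ and $b_k=\rho_k(K)/\rho_k(H)$ for $k\ge0$. Then $b_0=1$, and by Lemma~\ref{l:ratio} the sequence $(b_k)$ is convex and tends to $0$. P\'olya's criterion, applied to the piecewise linear interpolation of $k\mapsto b_{|k|}$, shows that $B=(b_{|k-l|})_{k,l=1}^n$ is positive semidefinite. Since $\Sigma_n(K)=\Sigma_n(H)\circ B$, Oppenheim's inequality gives $\det\Sigma_n(K)\ge\det\Sigma_n(H)$.

The determinant is continuous on $[0,1]$ and real analytic on $(0,1)$. It equals $1$ at $H=\frac12$ and $0$ at $H=1$, so it is not constant on any interval. The monotonicity is therefore strict and extends to the endpoints.
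\end{proof}

\appendix

\section{Auxiliary results for Section~\ref{sec:3}}

\subsection{Signs in the inverse covariance matrix for $H<\frac12$}
The following lemma is essentially known. Eisenbaum \cite{Eis} used the fact that, for $H\le\frac12$, the covariance of fractional Brownian motion is the Green function of a killed stable process. The resulting sign pattern of the inverse matrix is described in \cite[Theorem~3.6]{EK}. We give a direct proof, by the minimum principle for the generator of that process.

\begin{lemma}\label{l:sign}
Let $0<H<\frac12$. The matrix $Q$ in \eqref{eq:VQ} satisfies $Q_{ij}\le0$ for $i\ne j$.
\end{lemma}

\begin{proof}
Put $\alpha=2H<1$. For $R>\abs y$, the integral of $\abs{s+y}^\alpha+\abs{s-y}^\alpha-2s^\alpha$ over $s\in[0,R]$ equals
\[
\frac{(R+y)^{\alpha+1}+(R-y)^{\alpha+1}-2R^{\alpha+1}}{\alpha+1}=O(R^{\alpha-1}).
\]
Letting $R\to\infty$ and then substituting $s=y^2/h$, we obtain
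\begin{align}
\int_0^\infty\bigl(\abs{s+y}^\alpha+\abs{s-y}^\alpha-2s^\alpha\bigr)\,ds&=0,\qquad y\in\R,\label{eq:I1}\\
\int_0^\infty\bigl(\abs{y+h}^\alpha+\abs{y-h}^\alpha-2\abs y^\alpha\bigr)\,\frac{dh}{h^{2+\alpha}}&=0,\qquad y\ne0.\label{eq:I2}
\end{align}

Fix $i$, let $q=Qe_i$ be the $i$th column of $Q$, and set
\[
u(x)=-\frac12\sum_{j=0}^n q_j\abs{x-j}^\alpha,\qquad x\in\R.
\]
The vector $(u(0),\dots,u(n))^\top$ equals $-\frac12Vq$, and $D(-\frac12Vq)=De_i$. The kernel of $D$ consists of the constant vectors. Hence $u(j)=C+\delta_{ij}$ for $0\le j\le n$, with some constant $C$. In particular, $u$ is not constant.

Since $D$ annihilates constant vectors, $\sum_jq_j=0$. Therefore $u(x)\to0$ as $\abs x\to\infty$, and \eqref{eq:I1} gives $\int_0^\infty(u(s)+u(-s))\,ds=0$. So $u$ takes a negative value and attains its global minimum at some point $x$. If $x\notin\{0,\dots,n\}$, then \eqref{eq:I2} yields
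\[
\int_0^\infty\bigl(u(x+h)+u(x-h)-2u(x)\bigr)\,\frac{dh}{h^{2+\alpha}}=0.
\]
As $u(x\pm h)\ge u(x)$, this forces $u$ to be constant, a contradiction. Thus the minimum equals $C$ and is attained at every $j\in\{0,\dots,n\}\setminus\{i\}$. For such $j$,
\[
0\le u(j+h)-u(j)=-\tfrac12q_jh^\alpha+O(h),\qquad h\downarrow0,
\]
whence $Q_{ij}=q_j\le0$.
\end{proof}

\subsection{Ratios of autocovariances for $H>\frac12$}

\begin{lemma}\label{l:ratio}
Let $\frac12<K<H<1$. The sequence $b_k=\rho_k(K)/\rho_k(H)$, $k\ge0$, is convex and tends to $0$.
\end{lemma}

\begin{proof}
Let $T$ be the sum of two independent random variables, uniform on $[-\frac12,\frac12]$. For $k\ge1$ and $1<\alpha<2$, formula \eqref{eq:int} reads
\[
\log\rho_k(\alpha/2)=\log\frac{\alpha(\alpha-1)}2+(\alpha-2)\log k+g_k(\alpha),
\]
where $g_k(\alpha)=\log\E(1+T/k)^{\alpha-2}$. Since $g_k(\alpha)\to0$ as $k\to\infty$, we have $b_k=O(k^{2K-2H})\to0$.

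Put $\psi_k=\frac{d}{d\alpha}\log\rho_k(\alpha/2)$. Then $\log b_k=-\int_{2K}^{2H}\psi_k\,d\alpha$, and a log-convex sequence is convex. So it suffices to show that $(\psi_k)_{k\ge0}$ is concave for each $\alpha\in(1,2)$. We have $\psi_0=0$ and
\[
\psi_k=\frac1\alpha+\frac1{\alpha-1}+\log k-\varepsilon_k,\qquad
\varepsilon_k=-g_k'(\alpha),\quad k\ge1.
\]
By H\"older's inequality, $g_k$ is convex on $(0,\infty)$, and on all of $\R$ if $k\ge2$. Moreover, $g_k(2)=g_k(3)=0$. Hence $g_k(\alpha)\ge0$ and $\varepsilon_k\ge0$.

Let $k\ge2$ and $L=-\log(1-k^{-2})$. Convexity gives $g_k(0)\ge g_k(\alpha)+\alpha\varepsilon_k\ge\varepsilon_k$. Two integrations give $\E(k+T)^{-2}=L$, so
\[
e^{g_k(0)}=k^2L=\frac{L\,e^{L/2}}{2\sinh(L/2)}\le e^{L/2}.
\]
Thus $\varepsilon_k\le L/2$, and
\[
\psi_{k+1}-2\psi_k+\psi_{k-1}=-L+2\varepsilon_k-\varepsilon_{k+1}-\varepsilon_{k-1}\le0.
\]
For $k=1$ we use $\rho_1(\alpha/2)=2^{\alpha-1}-1$ and the inequality $\coth x\ge1/x$ for $x>0$:
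\[
2\psi_1=\Bigl(1+\coth\frac{(\alpha-1)\log2}{2}\Bigr)\log2
\ge\log2+\frac2{\alpha-1}\ge\psi_2+\psi_0.\qedhere
\]
\end{proof}

\end{document}
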